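\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}

\theoremstyle{definition}
\newtheorem{Defn}{Definition}[section]
\newtheorem{Lem}[Defn]{Lemma}
\newtheorem{Thm}[Defn]{Theorem}
\newtheorem{Cor}[Defn]{Corollary}

\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Foe}{\mathit{Foe}}
\newcommand{\rse}{\mathbf{r}}
\newcommand{\Pf}[1]{\par\medskip\noindent\textbf{Proof#1}\par\nopagebreak}
\newcommand{\EndPf}[1]{\par\noindent\textbf{EndProof#1}\par\medskip}

\title{Lower Bounds and a Priority Hierarchy for Lotteries\\
in Propositional Plausible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotteries are the guiding examples of Billington's Propositional Plausible
Logic (PPL). We ask how many rules a PPL theory needs for a lottery with $n$
tickets, if it must prove every statement about the winner that excludes at
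most $k<n/2$ tickets, and none that excludes half or more. Any encoding and any
of the three plausible proof algorithms may be used, and all rules are counted,
strict ones included. More than $\exp(k^2/4n)$ rules are always needed.
If chains of priorities have at most $h\ge2$ rules, and
$\sqrt{n\log n}\ll k\ll n$, then the least number of rules is
$\exp((c_h+o(1))k^2/n)$, where $c_h=1/(4\cos^2(180^\circ/(h+1)))$.
So the constant $1/4$ is best possible, and every extra level of priority helps.
If priority cycles are permitted and $k\le(1/2-\delta)n$ for a fixed $\delta>0$,
then polynomially many rules suffice, with no loss of strong 2-consistency.
\end{abstract}

\section{Introduction}

A logic for plausible reasoning is meant to conclude what is true more often
than not, and to do so without numbers. The simplest test of such a logic is an
$n$-lottery, in which one of $n$ tickets is drawn at random. Billington (2017)
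derives several principles of plausible reasoning from small lotteries, defines
Propositional Plausible Logic (PPL), and shows that PPL satisfies the principles
and handles the 3-lottery. His theory for the 3-lottery lists the likely
statements as defeasible rules. For large lotteries such a list is enormous.
But PPL also offers priorities, team defeat, warning rules, chaining, and
auxiliary atoms, and one might hope that these make a short theory possible.

We have two aims. The first is to find out how much these devices can achieve.
Suppose a theory must conclude `none of these tickets wins' for every set of at
most $k$ tickets, and for no set containing at least half of the tickets.
We count all its rules, including the strict rules generated from its facts.
Let $h$ bound the number of rules in a chain of priorities.
For $\sqrt{n\log n}\ll k\ll n$ we shall show that the natural logarithm of the
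least possible number of rules is as follows. Every entry but the first is
exact up to a factor $1+o(1)$.
\[
\begin{array}{c|ccccccc}
h & 1 & 2 & 3 & 4 & 5 & \cdots & \text{unbounded}\\ \hline
\rule{0pt}{4ex}\ln(\text{rules}) & \Theta(k) & \dfrac{k^2}{n} & \dfrac{k^2}{2n} &
\dfrac{3-\sqrt5}{2}\cdot\dfrac{k^2}{n} & \dfrac{k^2}{3n} & \cdots &
\dfrac{k^2}{4n}
\end{array}
\]
The last entry is a lower bound for all $1\le k<n/2$, with no error term.
For instance, 30 tosses of a fair coin form a lottery with $2^{30}$ tickets.
A PPL theory that proves every formula about these tosses whose probability is
at least $0.99$ has more than $10^{11000}$ rules.

The second aim is to locate the cause. PPL requires its priority relation to be
acyclic, and this is used to prove that any two conclusions are jointly
satisfiable. We shall give theories with cyclic priorities that still have this
property, and that have polynomially many rules when $k/n$ is bounded away
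from $1/2$.

Section~\ref{S:PPL} recalls PPL, and Section~\ref{S:Lot} makes the question
precise. Section~\ref{S:Rel} reviews earlier work. Section~\ref{S:Eg} has some
examples. The main results are stated and discussed in Section~\ref{S:Main},
and Section~\ref{S:Con} says what remains open. The theorems are proved in the
appendices.

\section{Propositional Plausible Logic (PPL)}\label{S:PPL}

This section summarises what we need from Billington (2017).
We write $[1..n]$ for $\{1,\dots,n\}$ and $\{\}$ for the empty set.
A $k$-set is a set with $k$ elements.

A \textbf{plausible description} $(R,>)$ consists of a set $R$ of rules and an
acyclic, not necessarily transitive, \textbf{priority relation} $>$ on $R$.
If $t>s$ then $t$ is \textbf{superior} to $s$ and $s$ is \textbf{inferior}
to $t$. A rule $r$ has a finite set $A(r)$ of antecedents and a consequent
$c(r)$, and is strict, defeasible, or a warning rule.
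The sets of strict and of defeasible rules are $R_s$ and $R_d$.

The strict rules are generated from a satisfiable set $\Ax$ of axioms.
If $\Ax$ is empty there are none. Otherwise one of them, $\rse$, is
$\{\}\to\bigwedge\Ax$, and nothing is superior to $\rse$.
By Lemma A.4 of Billington (2017),
\begin{equation}\label{E:strict}
\text{if } r\in R_s \text{ then } |A(r)|\le1 \text{ and }
\Ax\cup A(r)\models c(r).
\end{equation}
Let $R^s_d=(R_s\cup R_d)-\{\rse\}$. A formula $f$ is a \textbf{fact} iff
$\Ax\models f$. A rule $r$ is \textbf{for} $f$ iff $\Ax\cup\{c(r)\}$ is
satisfiable and implies $f$. It is \textbf{against} $f$ iff it is for $\neg f$.
The set of rules in $R'\subseteq R$ that are for $f$ is $R'[f]$.

The three \textbf{plausible proof algorithms} are $\pi$, $\psi$, and $\beta$.
They have co-algorithms $\pi'$, $\psi'$, and $\beta'$, and $\alpha''=\alpha$.
(A seventh algorithm, $\varphi$, proves just the facts.)
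For $r\in R^s_d$ let
\[
\Foe(\alpha,f,r)=
\begin{cases}
\{s\in R[\neg f]: \text{not } r>s\} & \text{if }\alpha\in\{\pi,\psi,\beta,\beta'\},\\
\{s\in R[\neg f]: s>r\} & \text{if }\alpha=\psi',\\
\{\} & \text{if }\alpha=\pi'.
\end{cases}
\]
A \textbf{history} $H$ for $\alpha$ is a finite sequence of different entries of
the forms $\alpha r$ and $\alpha' r$, where $r\in R$.
Appending an entry is denoted by $+$.

\begin{Defn}\label{D:proof}
For $\alpha\ne\varphi$ the proof relation $\vdash$ is given by I1 to I3.
\begin{compactenum}[{I}1)]
\item For a finite set $F$ of formulas, $(\alpha,H)\vdash F$ iff
$(\alpha,H)\vdash f$ for every $f\in F$.
\item If $f$ is a fact then $(\alpha,H)\vdash f$.
\item If $f$ is not a fact then $(\alpha,H)\vdash f$ iff some $r\in R^s_d[f]$
satisfies I3.1 and I3.2.
\begin{compactenum}[{I}3.1)]
\item[I3.1)] $\alpha r\notin H$ and $(\alpha,H+\alpha r)\vdash A(r)$.
\item[I3.2)] For each $s\in\Foe(\alpha,f,r)$, either\\
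(a) some $t\in R^s_d[f]$ has $t>s$, $\alpha t\notin H$, and
$(\alpha,H+\alpha t)\vdash A(t)$; or\\
(b) $\alpha's\notin H$ and $(\alpha',H+\alpha's)\nvdash A(s)$.
\end{compactenum}
\end{compactenum}
We write $\alpha\vdash f$ iff $(\alpha,())\vdash f$.
\end{Defn}

When $R$ is finite a history has at most $2|R|$ entries, so this recursion ends,
whether or not $>$ is acyclic. Every finite plausible description is a
\textbf{plausible theory}. Some infinite descriptions are also plausible
theories. All we need to know about them is that $R^s_d[f]$ is finite whenever
$f$ is satisfiable and not a fact (Billington, 2017, Appendix B).

\section{Lotteries}\label{S:Lot}

\subsection{Correct Theories}

Billington uses an atom $s_i$ for `ticket $i$ wins', and axioms saying that
exactly one $s_i$ is true. The clause $\bigvee\{s_1,\dots,s_n\}$ alone then
generates $2^n-1$ strict rules. That cost is easily avoided. Divide the
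valuations of $\lceil\log_2n\rceil$ atoms into $n$ non-empty classes and let
$s_i$ be a formula defining class $i$. Then no axioms or strict rules are
needed. A lower bound should therefore allow every encoding.

\begin{Defn}
An \textbf{$n$-lottery} in $(R,>)$ is a sequence $s_1,\dots,s_n$ of formulas
such that each $\Ax\cup\{s_i\}$ is satisfiable, and each valuation satisfying
$\Ax$ satisfies exactly one $s_i$.
For $X\subseteq[1..n]$ let $f_X=\bigvee\{s_i:i\in X\}$.
\end{Defn}

The axioms and rules may contain any further atoms.
From now on $n$ and $k$ are integers with $1\le k<n/2$.

\begin{Defn}
Suppose $\alpha\in\{\pi,\psi,\beta\}$.
\begin{compactenum}[1)]
\item A theory with an $n$-lottery is \textbf{$(n,k)$-correct} for $\alpha$ iff
$\alpha\vdash f_X$ whenever $|X|\ge n-k$, and $\alpha\nvdash f_X$ whenever
$|X|\le n/2$.
\item The \textbf{height} of a finite theory is the largest $h$ for which there
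are rules $r_1>\dots>r_h$. So height 1 means that $>$ is empty.
\item $N_h(n,k)$ is the least $|R|$ among the finite plausible theories of
height at most $h$ that are $(n,k)$-correct for at least one of $\pi$, $\psi$,
and $\beta$. With no bound on the height we write $N_\infty(n,k)$.
\end{compactenum}
\end{Defn}

The \textbf{full lottery} is the case $k=\lceil n/2\rceil-1$, in which $f_X$
must be provable iff it is more likely than not.
Smaller values of $k$ ask for less.

\subsection{How a Lottery Formula is Decided}

However intricate a theory is, the formula being queried has no influence on
which antecedents succeed at the first step of a proof.
The following terms record this.

\begin{Defn}
Fix $\alpha\in\{\pi,\psi,\beta\}$. A rule $r$ is \textbf{active} iff
$r\in R^s_d$ and $(\alpha,(\alpha r))\vdash A(r)$.
A rule $s\in R$ is \textbf{threatening} iff $(\alpha',(\alpha's))\vdash A(s)$.
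\end{Defn}

\begin{Thm}[Normal Form]\label{T:NF}
Suppose $(R,>)$ is a finite plausible theory, $\alpha\in\{\pi,\psi,\beta\}$,
and $f$ is not a fact.
\begin{compactenum}[1)]
\item $\alpha\vdash f$ iff some active rule is for $f$, and each threatening
rule against $f$ is inferior to an active rule for $f$.
This part also holds if $>$ has cycles.
\item Every active rule is threatening.
\item Suppose $\alpha=\pi$, or no defeasible rule has an antecedent.
If $\alpha\vdash f$ then some active defeasible rule is for $f$, and each active
defeasible rule against $f$ is inferior to an active defeasible rule for $f$.
\end{compactenum}
\end{Thm}

Given an $n$-lottery, the \textbf{extent} of a rule $r$ is
\[
E(r)=\{i\in[1..n]:\Ax\cup\{c(r),s_i\}\text{ is satisfiable}\}.
\]
A rule with empty extent is neither for nor against any formula, and we shall
ignore such rules. Any other rule $r$ is for $f_X$ iff $E(r)\subseteq X$, and is
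against $f_X$ iff $E(r)\cap X=\{\}$. Also $f_X$ is a fact iff $X=[1..n]$.

\section{Some Related Results}\label{S:Rel}

The use of lotteries against the conjunction of likely statements goes back to
Kyburg (1961). They remain central in the later versions of Plausible Logic
(Billington, 2019, 2026). We know of no earlier bounds on the size of lottery
theories in any version. Our results concern the propositional logic of 2017.

In Defeasible Logic, whose conclusions are literals, the priority relation can
be removed with new atoms and a linear increase in size (Antoniou, Billington,
Governatori, \& Maher, 2001; Maher, 2001). We shall see that PPL is quite
different. Removing its priorities can cost more than any polynomial, and
removing even one level can cost more than any linear function.

Linearly ordered defeasible rules without antecedents behave as a decision list
(Rivest, 1987). More exactly they behave as a sequential unanimity rule, in
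which groups of voters are consulted in turn until one is unanimous.
Athanasoglou and Bonkoungou (2024) show that such rules express every neutral
strategy-proof choice between two candidates, and give examples where they are
shorter than the list of minimal winning coalitions. Our concern is how short
they can be. Removing long terms by a random choice is a standard method for
decision lists and circuits. Here it is repeated along a chain of priorities
and matched by a construction.

Three further ingredients are classical. Lemma~\ref{L:cover} is the usual
probabilistic bound for covering designs (Erd\H{o}s \& Spencer, 1974).
The recurrence in Lemma~\ref{L:chain} is that of a constant chain sequence
(Wall, 1948). Lemma~\ref{L:test} restates the monotone depth-three circuits of
Ajtai (1983) for approximate majority, and of Klawe, Paul, Pippenger, and
Yannakakis (1984) for majority. Lecomte and Ramakrishnan (2026) have smaller
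depth-three circuits for majority, but these are not monotone and we cannot
use them.

\section{Examples}\label{S:Eg}

\subsection{Theories Without Antecedents}\label{S:flat}

All our constructions have no axioms and no antecedents, and each consequent is
equivalent to some $f_X$ with $X\ne\{\}$. So we describe a rule by its kind and
its extent. Different rules can share an extent, because a formula has
infinitely many equivalents. Every defeasible rule is now active and every rule
is threatening. By Theorem~\ref{T:NF}(1), for $X\ne[1..n]$ each of $\pi$,
$\psi$, and $\beta$ proves $f_X$ iff F1 and F2 hold.
\begin{compactenum}[F1)]
\item Some defeasible rule has its extent inside $X$.
\item Each rule whose extent misses $X$ is inferior to a defeasible rule whose
extent is inside $X$.
\end{compactenum}

The acyclic constructions also work with Billington's encoding. Add its strict
rules, and make each defeasible rule superior to each strict rule other than
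$\rse$. Then F1 and F2 still suffice, since every strict rule against $f_X$ is
inferior to the rule in F1. They are still necessary, by
Theorem~\ref{T:NF}(1,3), since no strict rule is superior to anything.

\subsection{The 3-lottery}

Take two defeasible rules, with extents $\{1,2\}$ and $\{3\}$, the first being
superior to the second. Then F1 and F2 hold for $\{1,2\}$, $\{1,3\}$, and
$\{2,3\}$. F1 fails for $\{\}$, $\{1\}$, and $\{2\}$, and F2 fails for $\{3\}$.
So two rules are $(3,1)$-correct, although one of them has an unlikely
consequent. Such rules are what make priorities useful.

\subsection{Pairing the Tickets}\label{S:pair}

Divide $[1..n]$ into $\lceil n/2\rceil$ cells, each a pair, except for one
singleton if $n$ is odd. Take one defeasible rule for each non-empty union of
cells, and let $t>s$ iff $|E(t)|>|E(s)|$.

Let $Z=[1..n]-X$, and let $X^\circ$ and $Z^\circ$ be the unions of the cells
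inside $X$ and inside $Z$. Every other cell has one ticket on each side, so
$|X|-|Z|=|X^\circ|-|Z^\circ|$. If $|X|>n/2$ then the rule with extent $X^\circ$
gives F1 and F2. If $|X|\le n/2$ then either $X^\circ$ is empty and F1 fails,
or the rule with extent $Z^\circ$ makes F2 fail.
Hence $2^{\lceil n/2\rceil}-1$ rules suffice for the full lottery.

\section{The Size of Lottery Theories}\label{S:Main}

Our first bound does not even require the theory to avoid unlikely conclusions.

\begin{Thm}[Lower Bound]\label{T:LB}
Suppose $(R,>)$ is a finite plausible theory with an $n$-lottery,
$\alpha\in\{\pi,\psi,\beta\}$, and $1\le k<n/2$.
Suppose $\alpha\vdash f_X$ whenever $|X|\ge n-k$.
\begin{compactenum}[1)]
\item $|R^s_d|>\exp(k^2/4n)$.
\item If $\alpha=\pi$, or no defeasible rule has an antecedent, then
$|R_d|>\exp(k^2/4n)$.
\end{compactenum}
\end{Thm}

Part 2 covers theories of the form that Billington uses for the 3-lottery, even
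if their strict rules are regarded as free. For $\psi$ and $\beta$ with
arbitrary antecedents we claim only part 1.

The main theorem shows that the constant $1/4$ cannot be raised, and gives the
right constant for each height. For integers $h\ge2$ define
\[
c_h=\frac{1}{4\cos^2(180^\circ/(h+1))},\qquad\text{and let}\qquad
c_\infty=\frac14 .
\]
So $1=c_2>c_3>c_4>\cdots$, and $c_h=1/4+O(1/h^2)$.

\begin{Thm}[The priority hierarchy]\label{T:H}
There is an absolute constant $C$ such that the following hold whenever
$1\le k<n/2$.
\begin{compactenum}[1)]
\item $k/6\le\ln N_1(n,k)\le4k+\ln(2n)$.
\item If $h\ge2$ or $h=\infty$ then
\[
\frac{c_hk^2}{n+12k}\;\le\;\ln N_h(n,k)\;\le\;
\Bigl(1+C\sqrt{k/n}\Bigr)\frac{c_hk^2}{n}+C\ln n .
\]
\end{compactenum}
The upper bounds are attained by theories with no axioms and no antecedents
that are $(n,k)$-correct for all of $\pi$, $\psi$, and $\beta$.
\end{Thm}

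\begin{Cor}\label{C:H}
Let $k$ be a function of $n$, and fix $h\ge2$ or $h=\infty$.
\begin{compactenum}[1)]
\item $N_1(n,k)$ is polynomially bounded iff $k=O(\log n)$.
\item $N_h(n,k)$ is polynomially bounded iff $k=O(\sqrt{n\log n})$.
\item If $k/\sqrt{n\log n}\to\infty$ and $k/n\to0$ then
$N_h(n,k)=\exp((c_h+o(1))k^2/n)$.
\end{compactenum}
\end{Cor}

The corollary follows at once from the theorem. In the range of part 3,
lowering the height from $h+1$ to $h\ge2$ raises the number of rules needed from
$m$ to $m^{c_h/c_{h+1}+o(1)}$. For $k=\lfloor\sqrt{n\ln n}\rfloor$, height 2
needs only polynomially many rules, whereas height 1 needs at least
$\exp(k/6)$. On the other hand, chaining, axioms, auxiliary atoms, and the
choice between blocking and propagating ambiguity make no difference to the
constants in part 3.

The constants arise as follows. A threatening rule with an extent of $xk$
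tickets, where $x<1$, is against many formulas that must be proved. To defeat
it in all of them by rules with extents of $yk$ tickets takes roughly
$\exp(y(1-x)k^2/n)$ rules. These rules must be defeated in turn, until the
extents exceed $k$. So the fractions must climb from about 0 to 1 in $h-1$
steps, and $c_h$ is the least possible value of the largest product $y(1-x)$.

When $k$ is proportional to $n$, Theorem~\ref{T:H} gives
$N_h(n,k)=2^{\Theta(n)}$ but does not fix the base.
For the full lottery we can say more.

\begin{Thm}[The full lottery]\label{T:Full}
Suppose $n=2k+1\ge3$.
\begin{compactenum}[1)]
\item $N_1(n,k)=\binom nk$.
\item $(4/3)^{3n/4}/n^{O(1)}\le N_\infty(n,k)\le2^{(n+1)/2}-1$.
\end{compactenum}
\end{Thm}

So without priorities nothing is shorter than listing the smallest majorities.
With priorities the base drops from 2 to somewhere between $1.24$ and $1.42$.

Plausible theories may be infinite, but for an unending sequence of coin tosses
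even that is not enough.

\begin{Thm}[Infinitely many coins]\label{T:Inf}
Let the atoms $a_1,a_2,\dots$ stand for independent tosses of a fair coin, and
let $\varepsilon>0$. For every plausible theory, finite or infinite, there is a
formula in these atoms that has probability greater than $1-\varepsilon$ and
that no proof algorithm of PPL proves.
\end{Thm}

Our last result shows that acyclicity is responsible for Theorem~\ref{T:LB},
and that consistency is not. Let a \textbf{cyclic theory} be a finite set $R$ of
defeasible and warning rules with any relation $>$ on $R$. Its proof relation
is given by Definition~\ref{D:proof}, unchanged.

\begin{Thm}[Cyclic priorities]\label{T:Cyc}
Whenever $1\le k<n/2$ there is a cyclic theory such that, for each
$\alpha\in\{\pi,\psi,\beta\}$, the following hold.
\begin{compactenum}[1)]
\item The theory is $(n,k)$-correct for $\alpha$.
\item For all formulas $f$ and $g$, if $\alpha\vdash f$ and $\alpha\vdash g$
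then $\{f,g\}$ is satisfiable.
\item Every cycle of $>$ has more than $n$ rules.
\item $|R|\le2^{O(\sqrt{n\log n})}$.
\end{compactenum}
If $q$ is fixed, $1/2<q<1$, and $k\le(1-q)n$, then (4) can be replaced by
$|R|=O(n^{1+1/\log_2(2q)})$.
\end{Thm}

Part 2 is the conclusion of Billington's strong 2-consistency theorem, here
obtained for these particular theories without acyclicity.
For $q=0.99$ and $k=\lfloor n/100\rfloor$ the cyclic theory has $O(n^{2.02})$
rules, whereas a plausible theory needs $2^{\Omega(n)}$.

\section{Conclusion}\label{S:Con}

PPL can represent every finite lottery, but with polynomially many rules the
largest $k$ it can guarantee has order $\sqrt{n\log n}$.
For $\sqrt{n\log n}\ll k\ll n$ we have found the logarithm of the least number
of rules asymptotically, for every height $h\ge2$.

We have not found the exact base when $k$ is proportional to $n$.
In particular we do not know whether the pairing theory of
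Subsection~\ref{S:pair} is essentially the smallest for the full lottery.
It would also be useful to have an easily checked condition, weaker than
acyclicity, that guarantees strong 2-consistency and admits theories as small
as those of Theorem~\ref{T:Cyc}.

\section*{The Appendices}
\appendix

\section{Proof of Theorem \ref{T:NF}}

The first lemma is contained in Appendix B of Billington (2017).
We include a short proof.

\begin{Lem}\label{L:swap}
Suppose $(R,>)$ is a finite plausible theory, $\alpha\in\{\pi,\psi,\beta\}$, and
$x$ is a formula or a finite set of formulas. Let $H^*$ be the history $H$ with
$\alpha$ and $\alpha'$ interchanged.
If $(\alpha,H)\vdash x$ then $(\alpha',H^*)\vdash x$.
\end{Lem}

\Pf{}
We use induction on $2|R|$ minus the length of $H$. By I1 and I2 we may suppose
that $x$ is a formula $f$ that is not a fact. Let $r$ satisfy I3 for
$(\alpha,H)$ and $f$. By the induction hypothesis $r$ satisfies I3.1 for
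$(\alpha',H^*)$.

Take $s\in\Foe(\alpha',f,r)$. Since $>$ is acyclic, $s\in\Foe(\alpha,f,r)$.
If I3.2(a) holds for $s$ and $(\alpha,H)$ then, by the induction hypothesis, it
holds for $s$ and $(\alpha',H^*)$. Otherwise $\alpha's\notin H$ and
$(\alpha',H+\alpha's)\nvdash A(s)$. Then $\alpha s\notin H^*$.
Since $(H^*+\alpha s)^*=H+\alpha's$, the induction hypothesis for the longer
history $H^*+\alpha s$ gives $(\alpha,H^*+\alpha s)\nvdash A(s)$.
This is I3.2(b) for $s$ and $(\alpha',H^*)$.
\EndPf{Lem\ref{L:swap}}

\Pf{ of Theorem \ref{T:NF}}
(1) With $H=()$, I3 says that there is an active rule $r$ for $f$ such that each
$s\in R[\neg f]$ is inferior to $r$, or is inferior to an active rule for $f$,
or is not threatening. The first alternative is a case of the second.
Acyclicity has not been used.

(2) Apply Lemma~\ref{L:swap} with $H=(\alpha r)$ and $x=A(r)$.

(3) We begin with two remarks about $\pi$. Both follow from I3 by induction on
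$2|R|$ minus the length of $H$, and the second uses the first for I3.2(b).
\begin{compactenum}[(i)]
\item Since $\Foe(\pi',\cdot,\cdot)$ is empty, whether $(\pi',H)\vdash x$
depends on $H$ only through its set of $\pi'$-entries.
\item If $(\pi,H)\vdash x$, and $H'$ is obtained by deleting some $\pi$-entries
from $H$, then $(\pi,H')\vdash x$.
\end{compactenum}
Consider the pairs $(H,g)$ such that $(\alpha,H)\vdash g$,
$\Ax\cup\{g\}\models f$, and each entry of $H$ is $\alpha r$ for a strict
rule $r$. One such pair is $((),f)$. Choose one with $H$ as long as possible.
Then $g$ is not a fact, every rule for $g$ is for $f$, and every rule against
$f$ is against $g$.

Call $t$ a witness iff $t\in R^s_d[g]$, $\alpha t\notin H$, and
$(\alpha,H+\alpha t)\vdash A(t)$. Suppose a witness $t$ is strict.
By (\ref{E:strict}), $\Ax\cup A(t)\models g$. As $g$ is not a fact,
$A(t)=\{a\}$ for some formula $a$. Then $(H+\alpha t,a)$ is a pair with a
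longer history, which is impossible. So every witness is defeasible.
Every witness $t$ is also active, by (ii) or because $A(t)$ is empty.

The rule $r$ given by I3 for $(\alpha,H)\vdash g$ is a witness.
Let $s$ be an active defeasible rule against $f$. Then
$(\alpha',H+\alpha's)\vdash A(s)$, by part 2 and (i) or because $A(s)$ is empty.
So I3.2(b) fails for $s$. Hence either $r>s$, or I3.2(a) gives a witness
superior to $s$.
\EndPf{Thm\ref{T:NF}}

\section{Proof of Theorems \ref{T:LB} and \ref{T:H}}

\begin{Lem}\label{L:step}
Suppose $U\subseteq[1..n]$ and $|U|\le z\le n$. Let $\mathcal F$ be a family of
at most $m$ subsets of $[1..n]$ such that each $z$-subset of $[1..n]$ containing
$U$ is disjoint from some member of $\mathcal F$.
Then some $F\in\mathcal F$ has $|F|\,(z-|U|)\le n\ln m$.
\end{Lem}

\Pf{}
The family is not empty, so we may suppose $u=|U|<z$. Choose $Z$ uniformly among
the $z$-sets containing $U$. If $F$ meets $U$, or $|F|>n-z$, then $Z$ meets $F$.
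Otherwise $Z$ is disjoint from $F$ with probability
\[
\prod_{i=0}^{|F|-1}\frac{n-z-i}{n-u-i}\le\Bigl(\frac{n-z}{n-u}\Bigr)^{|F|}
\le\exp\bigl(-|F|(z-u)/n\bigr).
\]
These probabilities have sum at least 1, so one of them is at least $1/m$.
\EndPf{Lem\ref{L:step}}

\Pf{ of Theorem \ref{T:LB}}
For part 1 let $T$ be the set of active rules, and for part 2 the set of active
defeasible rules. Let $m=|T|$. Apply Theorem~\ref{T:NF} to $f_X$, where $X$ is
the complement of a $k$-set $Z$. It shows that some $t\in T$ has
$E(t)\cap Z=\{\}$, and that each $s\in T$ with $E(s)\subseteq Z$ is inferior to
such a $t$.

Assume $n\ln m\le k^2/4$. Call $s\in T$ small iff $|E(s)|\le k/2$.
By Lemma~\ref{L:step} with $U=\{\}$ and $z=k$ there is a small rule.
Let $s$ be any small rule. Apply Lemma~\ref{L:step}, with $U=E(s)$ and $z=k$, to
the extents of the rules in $T$ that are superior to $s$. It gives $t\in T$ with
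$t>s$ and $|E(t)|\,k/2\le k^2/4$. So every small rule is inferior to a small
rule. As $T$ is finite, $>$ has a cycle, which is a contradiction.
\EndPf{Thm\ref{T:LB}}

\begin{Lem}\label{L:chain}
For each integer $h\ge2$ there are numbers $y_0,\dots,y_{h-1}$ such that
$y_0=0$, $y_{h-1}=1$, $0<y_i<1$ for the other $i$, and
$y_{i+1}(1-y_i)=c_h$ for $0\le i\le h-2$.
\end{Lem}

\Pf{}
Let $\theta=180^\circ/(h+1)$. The identity
$\sin i\theta+\sin(i+2)\theta=2\cos\theta\sin(i+1)\theta$ shows that
\[
\text{if}\quad y_i=\frac{\sin i\theta}{2\cos\theta\,\sin(i+1)\theta}
\quad\text{then}\quad
1-y_i=\frac{\sin(i+2)\theta}{2\cos\theta\,\sin(i+1)\theta}.
\]
All the claims follow, because $\cos\theta>0$, $\sin j\theta>0$ for
$1\le j\le h$, and $\sin(h+1)\theta=0$.
\EndPf{Lem\ref{L:chain}}

\begin{Lem}\label{L:cover}
Suppose $j\ge1$, $z\ge0$, and $j+z\le b$. Every $b$-set has a family of at most
$2b\exp(jz/(b-j-z+1))$ subsets of size $j$, such that every subset of size at
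most $z$ is disjoint from a member of the family.
\end{Lem}

\Pf{}
A uniformly random $j$-subset misses a given $z$-subset with probability $p$,
where
\[
\frac1p=\prod_{i=0}^{j-1}\Bigl(1+\frac{z}{b-z-i}\Bigr)
\le\exp\Bigl(\frac{jz}{b-j-z+1}\Bigr).
\]
Choose $\lceil b/p\rceil\le2b/p$ such subsets independently. The probability
that some $z$-subset meets all of them is at most $2^b\exp(-b)<1$.
\EndPf{Lem\ref{L:cover}}

\begin{Defn}
An \textbf{$(n,k)$-test} is a sequence $\mathcal G_1,\dots,\mathcal G_L$ of
families of non-empty subsets of $[1..n]$, with $L$ odd and $L>n$, that
satisfies G1 and G2.
\begin{compactenum}[G1)]
\item If $|X|\ge n-k$ then every $\mathcal G_\ell$ has a member inside $X$.
\item If $|X|\le n/2$ then some $\mathcal G_\ell$ has no member inside $X$.
\end{compactenum}
Its \textbf{size} is $Ln+\sum_\ell|\mathcal G_\ell|$.
\end{Defn}

\begin{Lem}[Ajtai, 1983; Klawe et al., 1984]\label{L:test}\
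\begin{compactenum}[1)]
\item For fixed $q$ with $1/2<q<1$, and $k\le(1-q)n$, there is an $(n,k)$-test
of size $O(n^{1+1/\log_2(2q)})$.
\item For all $k<n/2$ there is an $(n,k)$-test of size
$2^{O(\sqrt{n\log n})}$.
\end{compactenum}
\end{Lem}

\Pf{}
(1) Let $w=\lceil\ln(8n)/\ln(2q)\rceil$, $M=2^{w-1}$, and $L=2n+1$.
So $M\le(8n)^{1/\log_2(2q)}$. Let each family consist of $M$ sets, each set
being the result of $w$ uniform draws from $[1..n]$ with replacement.
All draws are independent. If $|X|\ge qn$ then a given family has no member
inside $X$ with probability at most $\exp(-Mq^w)\le\exp(-4n)$.
If $|X|\le n/2$ then a given family has a member inside $X$ with probability at
most $M2^{-w}=1/2$. So G1 or G2 fails with probability at most
$2^n(L\exp(-4n)+2^{-L})<1$. The size is at most $L(n+M)$, and
$1/\log_2(2q)>1$.

(2) Divide $[1..n]$ into $d=\lceil n/b\rceil$ blocks $P_1,\dots,P_d$ of size at
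most $b=\lceil\sqrt{n\ln n}\,\rceil$. For each integer vector $(v_1,\dots,v_d)$
with $0\le v_i\le|P_i|$ and sum $\lfloor n/2\rfloor$, take the family consisting
of the $(v_i+1)$-subsets of $P_i$, for all $i$.
If $|X|>n/2$ then for every vector some $i$ has $|X\cap P_i|>v_i$.
If $|X|\le n/2$ then some vector has $|X\cap P_i|\le v_i$ for all $i$.
There are at most $(b+1)^d$ families, each with at most $d\,2^b$ members.
Repeat one of them until $L$ is odd and greater than $n$.
\EndPf{Lem\ref{L:test}}

\Pf{ of Theorem \ref{T:H}}
\emph{The lower bounds.}
The case $h=\infty$ follows from Theorem~\ref{T:LB}. So let $h\ge1$ be finite,
and take an $(n,k)$-correct theory of height at most $h$ with $m$ rules.
For $h\ge2$ we have $c_hk^2/(n+12k)<k/6$, so in both parts we may assume
$\ln m<k/6$.

\smallskip
Claim 1. If $s$ is threatening and $|E(s)|\le k$, then there is a threatening
rule $t>s$ with $|E(t)|\,(k-|E(s)|)\le n\ln m$.

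For each $k$-set $Z\supseteq E(s)$, the formula $f_{[1..n]-Z}$ is provable and
$s$ is against it. By Theorem~\ref{T:NF}(1), $Z$ is disjoint from the extent of
an active rule superior to $s$. Claim 1 follows by Lemma~\ref{L:step} and
Theorem~\ref{T:NF}(2).

\smallskip
Claim 2. There is a threatening rule $r_0$ with $|E(r_0)|\le6\ln m$.

Each $k$-set is disjoint from the extent of an active rule.
So by Lemma~\ref{L:step} some active $t$ has $|E(t)|\le(n\ln m)/k<n/6$.
Let $z=\lfloor n/2\rfloor\ge n/3$. If $X$ is a $z$-set containing $E(t)$ then
$t$ is for $f_X$, and yet $f_X$ is not provable. By Theorem~\ref{T:NF}(1), $X$
is disjoint from the extent of a threatening rule. Since $z-|E(t)|>n/6$,
Claim 2 follows from Lemma~\ref{L:step}.

\smallskip
Let $a=|E(r_0)|$ and $k'=k-a$. Then $k'>0$. By Claim 1 some rule is superior
to $r_0$. For $h=1$ this is a contradiction, which proves the lower bound in
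part 1.

Now let $h\ge2$, take $y_0,\dots,y_{h-1}$ from Lemma~\ref{L:chain}, and assume
$n\ln m\le c_h(k')^2$. We construct threatening rules $r_0<r_1<\dots<r_{h-1}$
with $|E(r_i)|\le a+y_ik'$. Given $r_i$ with $i\le h-2$, we have
$k-|E(r_i)|\ge(1-y_i)k'>0$. So Claim 1 gives $r_{i+1}>r_i$ with
\[
|E(r_{i+1})|\le\frac{c_h(k')^2}{(1-y_i)k'}=y_{i+1}k'.
\]
At the end $|E(r_{h-1})|\le k$, so Claim 1 gives a further rule $r_h>r_{h-1}$.
This chain has $h+1$ rules, which is too many. Therefore
\[
n\ln m>c_h(k-a)^2\ge c_hk^2-2ka\ge c_hk^2-12k\ln m,
\]
which is the lower bound in part 2.

\medskip
\emph{The upper bound in part 1.}
Let $j=\lfloor n/2\rfloor+1$. Take a family of $j$-subsets of $[1..n]$ such that
each $k$-set is disjoint from a member. Use its members as the extents of
defeasible rules, with no priorities. If $|X|\ge n-k$ then F1 holds and no
extent misses $X$. If $|X|\le n/2$ then F1 fails.
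When $k\le n/4$ we have $n-j-k+1\ge n/4$, so by Lemma~\ref{L:cover} at most
$2n\exp(4k)$ sets suffice. When $k>n/4$ take all the $j$-sets, of which there
are at most $2^n\le\exp(4k)$.

\medskip
\emph{The upper bound in part 2.}
If $k>n/36$ then the theory just given has at most $2^n$ rules, which is enough
when $C$ is large. So suppose $k\le n/36$. We may also suppose $2\le h\le k+1$.
Indeed for larger $h$, including $\infty$, we have $N_h\le N_{k+1}$ and
$c_{k+1}k^2\le c_hk^2+O(1)$.

Let $K=\lfloor\sqrt{n/k}\rfloor\ge6$ and $b=\lfloor n/K\rfloor\ge6k$.
Fix $K$ disjoint $b$-subsets of $[1..n]$, called blocks.
With $y_i$ as in Lemma~\ref{L:chain}, for $1\le i\le h-1$ let
\[
j_i=\lceil y_i(k+1)\rceil,\qquad
z_i=\Bigl\lfloor\frac{(1-y_{i-1})(k+1)}{K-1}\Bigr\rfloor .
\]
Then $j_{h-1}=k+1$, $j_i+z_i\le2k+2\le b$, and
$(K-1)j_iz_i\le c_h(k+1)^2+k+1$.
Apply Lemma~\ref{L:cover} with $j_i$ and $z_i$ to each block, and let
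$\mathcal B_i$ be the union of the $K$ resulting families. Then
\[
|\mathcal B_i|\le2n\exp(W),\qquad\text{where}\qquad
W=\frac{c_h(k+1)^2+k+1}{(K-1)(b-2k-1)} .
\]
For every set $Z$ of at most $k$ tickets we have B1 and B2.
\begin{compactenum}[B1)]
\item Some member of $\mathcal B_1$ is disjoint from $Z$.
\item If some $B\in\mathcal B_i$ is inside $Z$, then $i\le h-2$ and some member
of $\mathcal B_{i+1}$ is disjoint from $Z$.
\end{compactenum}
For B1, some block contains at most $\lfloor k/K\rfloor\le z_1$ elements of $Z$.
For B2, $j_i\le k$ gives $i\le h-2$. Moreover $B$ lies in a single block, so
the other $K-1$ blocks together contain at most $k-j_i\le(1-y_i)(k+1)$ elements
of $Z$. One of them therefore contains at most $z_{i+1}$.

Take an $(n,k)$-test $\mathcal G_1,\dots,\mathcal G_L$ from
Lemma~\ref{L:test}(1) with $q=3/4$. Its size is $O(n^3)$.
The theory has the following rules, in $h$ levels.
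\begin{compactitem}
\item Level 0 has a warning rule $(\ell,v)$ with extent $\{v\}$, for each
$\ell\in[1..L]$ and $v\in[1..n]$.
\item Level 1 has a defeasible rule $(\ell,B,D)$ with extent $B\cup D$, for each
$\ell\in[1..L]$, $B\in\mathcal B_1$, and $D\in\mathcal G_\ell$.
\item Level $i$, for $2\le i\le h-1$, has a defeasible rule with extent $B$ for
each $B\in\mathcal B_i$.
\end{compactitem}
Each rule $(\ell,B,D)$ is superior to the warning rules with the same $\ell$.
For $1\le i\le h-2$ each rule of level $i+1$ is superior to each rule of
level $i$. There are no other priorities, so $>$ is acyclic and the height
is $h$.

Suppose $n-k\le|X|<n$ and let $Z=[1..n]-X$. By B1 and G1, for every $\ell$ some
rule $(\ell,B,D)$ has its extent inside $X$. This gives F1, and F2 for the
warning rules. If the extent of a rule of level $i\ge1$ misses $X$ then a member
of $\mathcal B_i$ is inside $Z$. So B2 gives F2 for that rule.
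Hence $f_X$ is provable. So is the fact $f_{[1..n]}$.

Suppose $|X|\le n/2$. Take $\ell$ from G2, and take $v\notin X$.
Then F2 fails for the warning rule $(\ell,v)$, so $f_X$ is not provable.

Thus the theory is $(n,k)$-correct, and it has at most $n^{O(1)}\exp(W)$ rules.
Let $\rho=\sqrt{k/n}\le1/6$. Then $1/K\le2\rho$ and $kK\le\rho n$, so
\[
(K-1)(b-2k-1)\ge(K-1)(n/K-4k)\ge(1-2\rho)(1-4\rho)n .
\]
Hence $W\le(1+O(\rho))c_hk^2/n+O(1)$, with absolute constants, as required.
\EndPf{Thm\ref{T:H}}

\section{Proof of Theorems \ref{T:Full}, \ref{T:Inf}, and \ref{T:Cyc}}

\Pf{ of Theorem \ref{T:Full}}
(1) One defeasible rule for each $(k+1)$-set suffices, by F1 and F2.
Conversely take an $(n,k)$-correct theory in which $>$ is empty.
By Theorem~\ref{T:NF}(1,2) no active rule is against a provable $f_X$.
So no active rule has an extent of size between 1 and $k$.
Each $(k+1)$-set contains the extent of an active rule, and hence equals it.
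So there are at least $\binom n{k+1}=\binom nk$ rules.

(2) The upper bound is in Subsection~\ref{S:pair}. For the lower bound take an
$(n,k)$-correct theory with $m$ rules, and extend $>$ to a linear order $\succ$.
For each $k$-set $Z$ let $t(Z)$ be the $\succ$-greatest active rule for
$f_{[1..n]-Z}$.

Let $Z$ and $Z'$ be disjoint $k$-sets, and let $i$ be the one ticket in neither.
If $i\notin E(t(Z))$ then $E(t(Z))\subseteq Z'$, so $t(Z)$ is against
$f_{[1..n]-Z'}$. By Theorem~\ref{T:NF}(1,2) it follows that $t(Z')\succ t(Z)$.
Likewise if $i\notin E(t(Z'))$ then $t(Z)\succ t(Z')$.
Hence $i$ is in $E(t(Z))$ or in $E(t(Z'))$.

So at least half of the $(k+1)\binom nk$ pairs $(Z,i)$ with $i\notin Z$ have
$i\in E(t(Z))$. That is, the mean of $|E(t(Z))|$ is at least $(k+1)/2$.
Let $u=\lfloor k/2\rfloor+1$, and let $\lambda$ be the fraction of $k$-sets with
$|E(t(Z))|\ge u$. Then $\lambda(k+1)+(1-\lambda)k/2\ge(k+1)/2$, and so
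$\lambda\ge1/(k+2)$. An extent of size at least $u$ is disjoint from at most
$\binom{n-u}{k}$ of the $k$-sets. Therefore
\[
m\ge\frac{1}{k+2}\binom nk\Big/\binom{n-u}{k}.
\]
By Stirling's formula, up to polynomial factors, $\binom nk$ is $2^n$ and
$\binom{n-u}k$ is $3^{3n/4}2^{-n/2}$. Their ratio is $(4/3)^{3n/4}$.
\EndPf{Thm\ref{T:Full}}

\Pf{ of Theorem \ref{T:Inf}}
For a valuation $v$ and $d\ge1$, let $u(v,d)$ be the conjunction of the $d$
literals in $a_1,\dots,a_d$ that $v$ makes true. It has probability $2^{-d}$.
Take $v_0$ satisfying $\Ax$, and $d\ge1$ with $2^{-d}<\varepsilon/2$.
Then $f=\neg u(v_0,d)$ is satisfiable and is not a fact.
So $R^s_d[f]$ is a finite set $\{r_1,\dots,r_m\}$, possibly empty.

For each $j\in[1..m]$ take $v_j$ satisfying $\Ax\cup\{c(r_j)\}$.
Take $d'\ge1$ with $m2^{-d'}<\varepsilon/2$, and let $g$ be the conjunction of
$f$ and the formulas $\neg u(v_j,d')$ for $j\in[1..m]$.
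The probability of $g$ is greater than $1-\varepsilon$.
Since $g$ implies $f$, $g$ is not a fact and $R^s_d[g]\subseteq R^s_d[f]$.
But $v_j$ makes $g$ false, so $r_j$ is not for $g$.
Thus $R^s_d[g]$ is empty, and no algorithm proves $g$.
\EndPf{Thm\ref{T:Inf}}

\Pf{ of Theorem \ref{T:Cyc}}
Take an $(n,k)$-test $\mathcal G_1,\dots,\mathcal G_L$ from the appropriate part
of Lemma~\ref{L:test}, and read its subscripts modulo $L$.
We build a theory as in Subsection~\ref{S:flat}.
Team $\ell$ consists of one defeasible rule with extent $D$ for each
$D\in\mathcal G_\ell$. For each $\ell$ and each $v\in[1..n]$ there is a warning
rule $(\ell,v)$ with extent $\{v\}$. Each rule of team $\ell$ is superior to
each warning rule $(\ell,v)$ and to each rule of team $\ell-1$.
There are no other priorities.
The number of rules is the size of the test, and the length of every cycle is a
multiple of $L>n$. This gives parts 3 and 4, and the last sentence of the
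theorem.

(1) If $n-k\le|X|<n$ then by G1 every team has a rule for $f_X$.
Every rule is inferior to a whole team, so F1 and F2 hold.
If $|X|\le n/2$ then take $\ell$ from G2 and $v\notin X$.
Then F2 fails for $(\ell,v)$.

(2) Suppose $f$ and $g$ are provable and $\{f,g\}$ is unsatisfiable.
A provable formula is a tautology or has a rule for it, and so is satisfiable.
Hence neither $f$ nor $g$ is a tautology. By Theorem~\ref{T:NF}(1) some team
$\ell$ has a rule for $f$. That rule is against $g$, so team $\ell+1$ has a rule
for $g$. That rule is against $f$, so team $\ell+2$ has a rule for $f$, and so
on. Since $L$ is odd, every team has a rule for $f$ and a rule for $g$.

Let $U=\{i:s_i\models f\}$ and $V=\{i:s_i\models g\}$. Each consequent is
equivalent to the disjunction of the $s_i$ in its extent. So every
$\mathcal G_\ell$ has a member inside $U$ and a member inside $V$.
But $U$ and $V$ are disjoint, so one of them has at most $n/2$ elements.
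This contradicts G2.
\EndPf{Thm\ref{T:Cyc}}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}

\item Ajtai, M. (1983). $\Sigma^1_1$-formulae on finite structures.
\emph{Annals of Pure and Applied Logic}, 24(1), 1--48.

\item Antoniou, G., Billington, D., Governatori, G., \& Maher, M.~J. (2001).
Representation results for defeasible logic.
\emph{ACM Transactions on Computational Logic}, 2(2), 255--287.

\item Athanasoglou, S., \& Bonkoungou, S. (2024). Sequential unanimity voting
rules for binary social choice. arXiv:2402.13009.

\item Billington, D. (2017). Principles and examples of plausible reasoning and
Propositional Plausible Logic. arXiv:1703.01697.

\item Billington, D. (2019). \emph{Factual and Plausible Reasoning}.
Studies in Logic, Vol.~81. College Publications.

\item Billington, D. (2026). Plausible reasoning and first-order Plausible
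Logic. arXiv:2604.19036.

\item Erd\H{o}s, P., \& Spencer, J. (1974).
\emph{Probabilistic Methods in Combinatorics}. Academic Press.

\item Klawe, M., Paul, W.~J., Pippenger, N., \& Yannakakis, M. (1984).
On monotone formulae with restricted depth. In \emph{Proceedings of the 16th
ACM Symposium on Theory of Computing}, pp.~480--487.

\item Kyburg, H.~E. (1961). \emph{Probability and the Logic of Rational Belief}.
Wesleyan University Press.

\item Lecomte, V., \& Ramakrishnan, P. (2026). Optimal shallow circuits for
majority. arXiv:2609.34029.

\item Maher, M.~J. (2001). Propositional defeasible logic has linear complexity.
\emph{Theory and Practice of Logic Programming}, 1(6), 691--711.

\item Rivest, R.~L. (1987). Learning decision lists.
\emph{Machine Learning}, 2(3), 229--246.

\item Wall, H.~S. (1948). \emph{Analytic Theory of Continued Fractions}.
Van Nostrand.
\end{list}

\end{document}
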